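# Sharp Depth Bounds for Cascades in Adaptive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade calls increasingly costly classifiers until its router decides to stop. Bayes-consistent training losses are available for any number $T$ of classifiers, but they do not say how many classifiers are worth having. We determine the largest possible increase in Bayes risk when only the best $m$ of the $T$ classifiers are kept. For $K$ classes and Markov features, it is exactly
$$\Big(1-\frac1K\Big)\Big(2\cos\frac{\pi}{m+3}\Big)^{-(m+3)},$$
where the worst case is over all $T$, all costs and all distributions. For example, with binary labels, three classifiers always come within $1/54$ of a cascade of any depth. A tolerance of $\varepsilon$ requires $\log_2(1/\varepsilon)+O(1)$ classifiers in a cascade, whereas a single-stage router can require $\Theta(1/\varepsilon)$. The cascade guarantee holds in expectation for a random subset chosen from the costs alone. If the Markov property is weakened to the conditional independence assumed in earlier work, the exact answer becomes $(1-1/K)/4$ for every $m$.

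## 1 Introduction

Adaptive inference lowers the cost of classification by reserving expensive models for the inputs that need them. A single-stage (flat) router sends each input to one of $T$ classifiers. A cascade router calls the classifiers in order, pays for every call, and decides after each one whether to stop (Chen et al., 2024). Liu et al. (2026) model both systems by giving classifier $t$ a feature $Z_t$ at a price $\kappa_t$. For any given $T$, they construct hinge losses whose minimizers attain the Bayes risk.

This leaves the choice of $T$ open. Every classifier must be stored and trained, and the cascade calibration constant of Liu et al. doubles with each stage. In their experiments, little is gained after the third classifier. We therefore ask:

> *How much Bayes risk can be lost by keeping only the best $m$ of the $T$ classifiers?*

Rounding the costs to a grid of $m$ values suggests a loss of order $1/m$, and this is correct for flat routers. For cascades the loss is exponentially small. Removing a stage forces some inputs onto a more expensive model, but it also saves that stage's cost on every input that would have passed through it. We find the exact worst-case balance of these two effects.

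### 1.1 Main Contributions

- For cascades with Markov features, we determine the worst-case loss for every $m$ and $K$ (Theorem 2 and Proposition 1). It does not grow with the pool: $m+1$ classifiers already attain it. For flat routers, the loss is asymptotic to $(1-1/K)/(2m)$ (Theorem 1).

- The main technical step is the upper bound for arbitrary $T$. We treat the choice of classifiers as a zero-sum game, split an equalizing strategy into blocks, and bound the value by a product with one factor per block.

- We find the exact loss under the weaker assumption of Liu et al. (Theorem 3). We also show that the classifiers can be selected without labels, or at random without any data (Theorem 4).

### 1.2 Related Work

Optimal deferral and routing rules are studied by Jitkrittum et al. (2023) and Dekoninck et al. (2025). Consistent losses for joint training are given by Regol et al. (2025) for two classifiers and by Liu et al. (2026) for many. Closest to our question, Bouchard (2026) derives first-order conditions for threshold cascades and finds empirically that deeper cascades generally do not improve on two-model cascades. To our knowledge, no earlier distribution-free bound controls the loss from limiting depth uniformly over the pool and its costs.

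Our reduction leads to a variant of online bidding, in which increasing bids are paid until one exceeds a hidden threshold (Chrobak et al., 2008). That literature compares a strategy multiplicatively with a player who knows the threshold. Cosine constants also occur in the related problem of bounded search on a line (Bose et al., 2015). Here the comparison is additive, as in the prophet inequality of Hill and Kertz (1981), and the benchmark is a longer sequence of bids. The proof uses systematic sampling (Madow, 1949) and the path case of the inequality of Motzkin and Straus (1965).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $Z_{i:j}=(Z_i,\dots,Z_j)$. Logarithms are natural unless a base is shown. Throughout,
$$B:=1-\frac1K,\qquad \gamma_m:=\Big(2\cos\frac{\pi}{m+3}\Big)^{-(m+3)}\quad(m\ge0).$$
Thus $B$ is the largest possible Bayes error with $K\geq2$ classes.

## 2 Multi-Model Classification with a Subset of Classifiers

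We use the model of Liu et al. (2026). A sample consists of a base feature $X$, additional features $Z_{1:T}$ and a label $Y\in[K]$. The features take values in Euclidean spaces. Classifier $f_t$ predicts from $(X,Z_t)$, and obtaining $Z_t$ costs $\kappa_t$, where $0\le\kappa_1\le\dots\le\kappa_T$.

Liu et al. analyze cascades under the conditional independence assumption
$$Y\perp Z_{1:t-1}\mid (X,Z_t)\qquad\text{for all }t.\tag{1}$$
Under (1), the Bayes classifier $f_t^*(X,Z_t)$ maximizes the posterior given the whole history $H_t=(X,Z_{1:t})$. We also consider the stronger Markov assumption
$$(Y,Z_{t+1:T})\perp Z_{1:t-1}\mid (X,Z_t)\qquad\text{for all }t.\tag{2}$$
It says that, given $X$, each feature is a noisy version of the next. It holds, for instance, when $(X,Z_t)$ determines the earlier features.

### 2.1 Routing Models and Their Risks

A *flat* router selects a stage $\tau=r(X)$ and pays $\kappa_\tau$. A *cascade* router decides from $H_t$ whether to exit at stage $t$. It exits at a stopping time $\tau\le T$ and pays $\kappa_1+\dots+\kappa_\tau$. In both models, the risk of a system $\pi$ of classifiers and a router is
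$$\mathcal R(\pi)=\Pr\big(f_\tau(X,Z_\tau)\ne Y\big)+\mathbb E[\text{cost paid}].$$

### 2.2 The Loss from Keeping $m$ Classifiers

**Definition 1 (Pruning gap).** For nonempty $S\subseteq[T]$, delete the stages outside $S$, so that their features are neither observed nor paid for. Let $\mathcal R^*_{\rm flat}(S)$ and $\mathcal R^*_{\rm casc}(S)$ be the Bayes risks of the remaining problem. For $\mathrm{model}\in\{\mathrm{flat},\mathrm{casc}\}$, the pruning gap is
$$\mathcal G_{\rm model}(m):=\min_{1\le|S|\le m}\mathcal R^*_{\rm model}(S)-\mathcal R^*_{\rm model}([T]).$$

The same subset is used for all inputs. Assumptions (1) and (2) pass to subsets of stages. Hence the upper bounds below also hold when $[T]$ is replaced by the best subset of any size.

## 3 Main Results

### 3.1 Pruning the Flat Model

**Theorem 1 (Pruning gap of flat routers).** *Let $m\ge2$. Under (1),*
$$\mathcal G_{\rm flat}(m)\le \frac{B}{2(m-1)}.$$
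*The supremum of $\mathcal G_{\rm flat}(m)$ over all $T$, costs and distributions satisfying (2) is at least $B/(2(m+1))$.*

The proof is a rounding argument and appears in Appendix A.

### 3.2 Pruning the Cascade

**Theorem 2 (Pruning gap of cascades).** *Assume (2). For every $T$, every cost vector and every $m\ge1$,*
$$\mathcal G_{\rm casc}(m)\le B\gamma_m .$$

**Proposition 1 (Lower bound).** *For every $K\ge2$ and $m\ge1$, equality holds in Theorem 2 for some costs and some distribution satisfying (2), with $T=m+1$.*

Both results are proved in Appendix B. The first values of the constant are:

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_m$ | $1/4$ | $(5\sqrt5-11)/2\approx0.0902$ | $1/27$ | $\approx0.0162$ | $\approx0.0074$ |

For $m\ge1$ we have $2^{-m-3}\le\gamma_m\le2^{-m-1}$. Therefore $\log_2(B/\varepsilon)+O(1)$ classifiers are sufficient for a gap of $\varepsilon<B$, and are necessary in the worst case.

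For $m=3$, the extremal instance has costs $B\cdot(0,\frac19,\frac13,\frac23)$. Each feature either reveals the label or is blank, and the four features are blank with probabilities $\frac23,\frac13,\frac19,0$. The full cascade has Bayes risk $7B/27$, while every choice of three classifiers has Bayes risk $8B/27$.

### 3.3 The Role of the Markov Assumption

Under (1), a feature subsumes what earlier features say about the label. Earlier features may still indicate whether a later call will be useful, and this information can be spread over arbitrarily many stages.

**Theorem 3 (Pruning gap under conditional independence).** *For every $m\ge1$, the maximum of $\mathcal G_{\rm casc}(m)$ over all $T$, costs and distributions satisfying (1) is $B/4$.*

A single classifier is also a flat system. The case $m=1$ therefore compares the two routing models: under (1),
$$\mathcal R^*_{\rm flat}([T])\le\mathcal R^*_{\rm casc}([T])+B/4.$$
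The $m=1$ instance of Proposition 1 has constant $X$ and attains equality.

## 4 Selecting the Classifiers Without Labeled Data

The subset in Theorem 2 can be found from exit frequencies. Let $\pi$ be any cascade on $[T]$, with exit stage $\tau$. Put $q_t=\Pr(\tau>t)$ and $\kappa_{T+1}:=B$. For $S=\{t_1<\dots<t_j\}$, define
$$C(S):=\sum_{i=0}^{j}q_{t_i}\kappa_{t_{i+1}},\qquad t_0:=0,\quad t_{j+1}:=T+1.\tag{3}$$
The artificial stage $T+1$ charges $B$ for guessing the label after the last retained classifier.

**Theorem 4 (Label-free selection).** *Assume (2) and let $m\ge1$.*

*(i) If $S$ minimizes $C(S)$ subject to $1\le|S|\le m$, then $\mathcal R^*_{\rm casc}(S)\le\mathcal R(\pi)+B\gamma_m$.*

*(ii) There is a random set $S$ with $1\le |S|\le m$, whose law depends only on $(\kappa_{1:T},K,m)$, such that for every distribution satisfying (2),*
$$\mathbb E_S\,\mathcal R^*_{\rm casc}(S)\le\mathcal R^*_{\rm casc}([T])+B\gamma_m.$$

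The minimization in (i) is a shortest-path problem, solvable in $O(mT^2)$ operations.

Part (ii) combines with Theorem 2 of Liu et al. (2026). Under (1), that theorem bounds the excess risk of a thresholded $j$-stage soft cascade by $2^{j-1}(K-1)$ times its excess hinge risk; the case $j=1$ is their single-stage calibration lemma. Suppose training on $S$ reaches excess hinge risk $\mathcal E_S$ and yields the hard cascade $\pi_S$. Then
$$\mathbb E_S\,\mathcal R(\pi_S)-\mathcal R^*_{\rm casc}([T])\le 2^{m-1}(K-1)\,\mathbb E_S\,\mathcal E_S+B\gamma_m,$$
and neither constant depends on $T$.

## 5 Conclusion

We determined the worst-case loss from restricting a cascade to $m$ classifiers. It decays like $2^{-m}$ for Markov features and does not decay under conditional independence alone. For flat routers it decays like $1/m$.

The results have three limitations. They concern Bayes risks and do not include estimation error. They require a deleted stage to cost nothing, which describes separate models but not early exits from a shared network. Finally, the outputs of real language models need not satisfy (2), so Theorem 2 offers a mechanism for the observed diminishing returns without establishing their cause. A quantitative interpolation between Theorems 2 and 3 remains open.

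## References

F. Beukers. A note on the irrationality of ζ(2) and ζ(3). *Bulletin of the London Mathematical Society*, 11, 1979.

P. Bose, J.-L. De Carufel, and S. Durocher. Searching on a line: A complete characterization of the optimal solution. *Theoretical Computer Science*, 569, 2015.

D. Bouchard. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350, 2026.

L. Chen, M. Zaharia, and J. Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. *Transactions on Machine Learning Research*, 2024.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

J. Dekoninck, M. Baader, and M. Vechev. A unified approach to routing and cascading for LLMs. *ICML*, 2025.

T. P. Hill and R. P. Kertz. Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables. *Proceedings of the American Mathematical Society*, 83, 1981.

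W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, and S. Kumar. When does confidence-based cascade deferral suffice? *NeurIPS*, 2023.

S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, and M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

F. Regol, J. Cotnareanu, T. Glavas, and M. Coates. Is the acquisition worth the cost? Surrogate losses for consistent two-stage classifiers. *NeurIPS*, 2025.

## A Proofs for the Flat Router Model

**Notation.** In both appendices, given $S\subseteq[T]$, we write $t^+$ for the first element of $S\cup\{T+1\}$ that is at least $t$.

*Proof of Theorem 1.*

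**Part 1: Upper bound.** Let $e_t(x)\in[0,B]$ be the error of $f_t^*$ given $X=x$. By (1), it is nonincreasing in $t$. An optimal router $r(x)$ minimizes $e_t(x)+\kappa_t$, so $\kappa_{r(x)}\in[\kappa_1,\kappa_1+B]$.

Let $h=B/(m-1)$ and let $U$ be uniform on $[0,1)$. For each grid point $\kappa_1+(U+j)h$, $0\le j<m$, keep the last classifier whose cost does not exceed it. The first grid point at or above $\kappa_{r(x)}$ exceeds $\kappa_{r(x)}$ by $h/2$ on average. The classifier kept for that point has index at least $r(x)$, and hence no larger error. Averaging over $X$ shows that some value of $U$ loses at most $h/2$.

**Part 2: Lower bound.** Let $X$ and $Y$ be independent and uniform on $[T]$ and $[K]$. Let $Z_t=Y$ if $t\ge X$, and let $Z_t$ be a fixed blank symbol otherwise. Then (2) holds. Set $\kappa_t=(t-1)B/T$ for $t\le T+1$.

On input $x$, the full system has risk $\kappa_x$, and a system on $S$ has risk at least $\kappa_{x^+}$. The map $x\mapsto x^+$ divides $[T+1]$ into at most $m+1$ intervals. If their sizes are $l_i$, the loss is at least
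$$\frac B{T^2}\sum_i\frac{l_i(l_i-1)}2\ge\frac{B}{2T^2}\Big(\frac{(T+1)^2}{m+1}-(T+1)\Big).$$
This tends to $B/(2(m+1))$ as $T\to\infty$. ∎

## B Proofs for the Cascade Model

**Proof sketch.** Section B.1 bounds the risk of a pruned cascade in terms of the function $C$ in (3). Section B.2 collects properties of $\gamma_m$. Section B.3 proves the sharp inequality for $C$, from which Section B.4 deduces Theorems 2 and 4. Sections B.5 and B.6 give the extremal instances.

### B.1 Connection of Risks to Exit Probabilities

**Lemma 1 (Simulation of deleted stages).** *Let $\pi$ be a cascade on $[T]$, and define $C$ by (3). Under (2), every nonempty $S\subseteq[T]$ satisfies*
$$\mathcal R^*_{\rm casc}(S)-\mathcal R(\pi)\le C(S)-C([T]).$$
*If $|S|=1$, assumption (1) suffices.*

*Proof.* Let $e$ be the error probability of $\pi$. Since $q_T=0$, we have $\mathcal R(\pi)=e+C([T])$. Write $S=\{t_1<\dots<t_j\}$.

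**Part 1: A rule that sees the deleted features.** Exit at the first $t_i\ge\tau$, or at $t_j$ if there is none, and predict with the Bayes classifier of that stage. Counting only stages in $S$, the expected cost is $\sum_{i=0}^{j-1}q_{t_i}\kappa_{t_{i+1}}$.

The event $\{t_{i-1}<\tau\le t_i\}$, and the prediction of $\pi$ on it, are determined by $H_{t_i}$. By (1), $f^*_{t_i}$ is no more likely to err on this event than $\pi$ is. On $\{\tau>t_j\}$, the conditional error of $f_{t_j}^*$ is at most $B$. The rule therefore has risk at most $e+C(S)$.

If $|S|=1$, the rule uses no deleted feature, and the proof is complete.

**Part 2: Removing the deleted features.** On reaching stage $t_i$, use independent randomness to draw substitutes for $Z_{t_{i-1}+1:t_i-1}$ from their conditional law given $(X,Z_{t_{i-1}},Z_{t_i})$. For $i=1$, omit $Z_{t_0}$.

By (2), the sequence $(Z_1,\dots,Z_T,Y)$ is a Markov chain given $X$. Given $X$ and the retained features, these deleted stretches and $Y$ are therefore mutually independent. The law of each stretch depends only on $X$ and the adjacent retained features. Hence substitution preserves the joint law of $(X,Z_{1:t_j},Y)$.

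Running the rule of Part 1 on the substitutes gives a randomized cascade on $S$ with the same risk. Some fixed value of the auxiliary randomness does at least as well as the average. ∎

### B.2 Properties of the Constants

**Lemma 2 (Growth).** *Let $L_j=-\log\gamma_j$.*

*(a) The sequence $L$ is concave and $L_0=0$. In particular, it is subadditive, and $L_m\le mL_2/2$ for $m\ge2$.*

*(b) $L_{j+1}-L_j\ge\log2$ for all $j$, and $L_{j+1}-L_j\le1$ for $j\ge2$.*

*(c) $L_i+L_j\ge L_{i+j}+1/3$ for $i,j\ge1$.*

*Proof.* The function $h(u)=\log(2\cos\pi u)$ is concave on $[0,1/3]$. Hence $xh(1/x)$ is concave for $x\ge3$, which gives (a).

The increments of $L$ decrease to $\lim_j L_j/j=\log2$. Also $e^{L_1}=4$, $e^{L_2}=11.09\ldots$ and $e^{L_3}=27$, so $L_3-L_2<1$. This gives (b).

By concavity, $L_i+L_j-L_{i+j}$ is nondecreasing in $i$ and in $j$. At $i=j=1$ it equals $\log(16/11.09\ldots)>1/3$, which gives (c). ∎

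For $n=3$, the next lemma is equivalent to the inequality used by Beukers (1979) in his proof that $\zeta(2)$ is irrational. We include a proof for all $n$ without claiming novelty for the lemma.

**Lemma 3 (A product inequality).** *For $n\ge1$ and $\rho_1,\dots,\rho_n>0$,*
$$\frac{\prod_{t=1}^n\rho_t}{\prod_{t=1}^{n-1}(\rho_t+\rho_{t+1})}\le\gamma_{n-1}\sum_{t=1}^n\rho_t .$$

*Proof.* The function
$$\Lambda=\log\sum_{t=1}^n\rho_t+\sum_{t=1}^{n-1}\log(\rho_t+\rho_{t+1})-\sum_{t=1}^n\log\rho_t$$
is convex in the variables $\log\rho_t$. It suffices to find a critical point with value $L_{n-1}$.

Put $\theta=\pi/(n+2)$, $\lambda=2\cos\theta$ and $s_t=\sin t\theta$. Then
$$s_{t-1}+s_{t+1}=\lambda s_t,\qquad s_t^2-s_{t-1}s_{t+1}=s_1^2.\tag{4}$$
Take $\rho_t=1/(s_ts_{t+1})=(\cot t\theta-\cot(t+1)\theta)/s_1$. This gives $\sum_t\rho_t=\lambda/s_1^2$ and $\rho_t+\rho_{t+1}=\lambda/(s_ts_{t+2})$. Consequently,
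$$\frac{\partial\Lambda}{\partial\log\rho_t}
=\frac1\lambda\Big(\frac{s_1^2}{s_ts_{t+1}}+\frac{s_{t-1}}{s_t}+\frac{s_{t+2}}{s_{t+1}}\Big)-1
=\frac{s_t+s_{t+2}}{\lambda s_{t+1}}-1=0.$$
The formula also holds at $t=1$ and $t=n$, because $s_0=s_{n+2}=0$. At this point $e^\Lambda=\lambda^ns_ns_2/s_1^2=\lambda^{n+2}$, since $s_n=s_2=\lambda s_1$. ∎

### B.3 The Sharp Inequality for Subsets

**Proposition 2 (Subset selection).** *Let $1=q_0\ge q_1\ge\dots\ge q_T\ge0$, let $\kappa_1,\dots,\kappa_T\ge0$, and let $\kappa_{T+1}=B$. Define $C$ by (3), allowing $S=\emptyset$. For every $m\ge1$,*
$$\min_{|S|\le m}C(S)\le C([T])+B\gamma_m.$$

We first record the effect of deleting a stage. If $t\in S$ has neighbors $i<t<j$ in $S\cup\{0,T+1\}$, then
$$C(S\setminus\{t\})-C(S)=(q_i-q_t)(\kappa_j-\kappa_t)-q_t\kappa_t.\tag{5}$$
Let $\Delta_t$ denote this quantity for $S=[T]$. When $\kappa_1\le\dots\le\kappa_{T+1}$, it follows that
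$$C(S\setminus\{t\})-C(S)\ge\Delta_t\qquad\text{whenever }t\in S.\tag{6}$$

*Proof of Proposition 2.* Rescale the costs so that $\kappa_{T+1}=1$. Suppose the claim fails for some $m$, and let $T$ be the smallest length of a counterexample. Then $T>m$.

**Step 1. Structure of a minimal counterexample.** Every counterexample of length $T$ has $\Delta_t>0$ for all $t$, since otherwise deleting stage $t$ gives a shorter one. By (5),
$$q_{t-1}>q_t\quad\text{and}\quad\kappa_t<\kappa_{t+1}\qquad(t\in[T]).\tag{7}$$
By (6), every minimizer of $C(S)$ over $|S|\le m$ has exactly $m$ elements.

**Step 2. An equalizing strategy.** Fix the costs of such a counterexample, and consider the following finite zero-sum game. The maximizer chooses $t\in[T+1]$, the minimizer chooses $S$ with $|S|\le m$, and the payoff is
$$\sum_{s\in S,\ s<t}\kappa_s+\kappa_{t^+}-\sum_{s\le t}\kappa_s.\tag{8}$$
Mixed strategies of the maximizer correspond to sequences $q$: stage $t$ receives weight $q_{t-1}-q_t$, with $q_{T+1}:=0$. The expected payoff is then $C(S)-C([T])$. So the value $\delta$ of the game exceeds $\gamma_m$.

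An optimal strategy of the maximizer is itself a counterexample of length $T$. By (7), it gives positive weight to every $t\in[T]$. Hence every optimal strategy of the minimizer has expected payoff exactly $\delta$ against each $t\in[T]$. By Step 1, it is supported on sets of size $m$.

Take one such strategy, and put
$$a_t=\Pr(t\in S),\qquad \rho_t=1-a_t,\qquad A_t=a_1+\dots+a_t.$$
Thus $A_0=0$ and $A_T=m$. Define the nondecreasing function $k$ by $k(v)=\kappa_t$ on $[A_{t-1},A_t)$ and $k(v)=1$ for $v\ge m$.

Since $\Pr(t^+=s)\le a_s$ for $t\le s\le T$, and the costs increase,
$$\mathbb E\,\kappa_{t^+}\ge\int_{A_{t-1}}^{A_{t-1}+1}k.$$
Systematic sampling attains equality for all $t$ at once. It draws $U$ uniformly from $[0,1)$ and keeps $t$ when $[A_{t-1},A_t)$ meets $U+\mathbb Z$. This selects $m$ stages with the same inclusion probabilities, so it is also optimal. Its payoffs give
$$\int_0^{A_{t-1}+1}k=\delta+\sum_{s\le t}\kappa_s\qquad(t\in[T]).\tag{9}$$

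The rest of the proof shows that (9) forces $\delta\le\gamma_m$. Subtracting consecutive equations gives
$$\kappa_{t+1}=\int_{A_{t-1}+1}^{A_t+1}k\qquad(1\le t<T).\tag{10}$$
Let $J_t=[A_t,A_{t-1}+1]$, an interval of length $\rho_t$. Subtracting $\int_0^{A_t}k=\sum_{s\le t}a_s\kappa_s$ from (9) gives
$$b_t:=\int_{J_t}k=\delta+\sum_{s\le t}\rho_s\kappa_s.\tag{11}$$
In particular, $b_t\ge\delta>0$, so $\rho_t>0$. Write $\bar k_t=b_t/\rho_t$ for the average of $k$ on $J_t$, and note that $\bar k_T=1$.

**Step 3. Splitting into blocks.** Call $t\in[T-1]$ a *cut* if $a_t+a_{t+1}\le1$. We claim that
$$\bar k_t\le b_{t+1}\qquad\text{at every cut }t.\tag{12}$$
Let $w$ be the integral of $k$ over $[A_{t+1},A_{t-1}+1]$, which has length $1-a_t-a_{t+1}$. Then $b_t=a_{t+1}\kappa_{t+1}+w$ and $b_{t+1}=\kappa_{t+1}+w$. By (10), $\kappa_{t+1}$ is the integral of $k$ over the next interval of length $a_t$. Since $k$ is nondecreasing,
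$$\rho_tb_{t+1}-b_t=(1-a_t-a_{t+1})\kappa_{t+1}-a_tw\ge0.$$
This proves (12).

For a block of consecutive stages $G=\{i,\dots,j\}$, define its *mass* as $\sum_{t\in G}a_t$, and put $\Phi(G)=b_i/\bar k_j$. Split $[T]$ into blocks after any chosen set of cuts. Using $\delta\le b_1$, (12) and $\bar k_T=1$, we obtain
$$\delta\le\prod_G\Phi(G).\tag{13}$$

**Step 4. Blocks with no internal cut.** If $t<T$ is not a cut, then $J_t\subseteq[A_t,A_{t+1})$, so $\bar k_t=\kappa_{t+1}$. By (11),
$$\rho_{t+1}\bar k_{t+1}=(\rho_t+\rho_{t+1})\bar k_t.$$
If none of $i,\dots,j-1$ is a cut, multiplying these identities and applying Lemma 3 yields
$$\Phi(G)=\frac{\prod_{t=i}^j\rho_t}{\prod_{t=i}^{j-1}(\rho_t+\rho_{t+1})}\le\gamma_{j-i}\sum_{t\in G}\rho_t.\tag{14}$$
In particular, $\Phi(\{t\})=1-a_t$.

**Step 5. Blocks of mass at most one.** We claim that a block of mass $\mu\le1$ satisfies
$$\Phi(G)\le(1-\mu/2)^2.\tag{15}$$
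By (10),
$$b_i=\sum_{t=i+1}^ja_t\kappa_t+\int_{A_j}^{A_{i-1}+1}k=\int_{J_j}\omega k.$$
Here $\omega=1$ on the initial part of $J_j$, of length $1-\mu$. After that, $\omega$ takes the values $a_{i+1},\dots,a_j$ on consecutive intervals of lengths $a_i,\dots,a_{j-1}$.

Let $\Omega(y)$ be the integral of $\omega$ over the final segment of $J_j$ of length $y$. On $J_j$, the function $k$ is a nonnegative combination of indicators of final segments. It therefore suffices to show that
$$\rho_j\,\Omega(y)/y\le(1-\mu/2)^2\qquad(0<y\le\rho_j).\tag{16}$$
We use an elementary fact. In a list of nonnegative numbers, the sum of products of neighbors is at most the sum of the odd-indexed entries times the sum of the even-indexed entries.

Suppose first that $y\le\mu-a_j$. Then $\Omega(y)$ is the sum of products of neighbors in the list $a_j,a_{j-1},\dots$, truncated so that its total is $a_j+y$. Hence $\Omega(y)\le(a_j+z)(y-z)$ for some $z\in[0,y]$. Since $y\le\rho_j$,
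$$\rho_j\,\Omega(y)/y\le(a_j+z)(\rho_j-z)\le\tfrac14\le(1-\mu/2)^2.$$

For $y\ge\mu-a_j$, the average $\Omega(y)/y$ is nondecreasing, because $\omega\le1$ everywhere and $\omega=1$ on the part being added. Thus
$$\rho_j\,\Omega(y)/y\le\Omega(\rho_j)=1-\mu+\sum_{t=i+1}^ja_{t-1}a_t\le1-\mu+\frac{\mu^2}4.$$
This proves (16), and hence (15).

**Step 6. Combining all blocks.** First split $[T]$ after every cut. For each block put $n_G=|G|-1$, and write its mass as $n_G+x_G$. Then $\sum_{t\in G}\rho_t=1-x_G>0$, and single-stage blocks have $x_G\ge0$.

Let $n=\sum_Gn_G$ and $\psi(x)=-\log(1-x)$, so that $\psi(x)\ge x$. By (13) and (14),
$$\log\frac1\delta\ge\sum_G\big(L_{n_G}+\psi(x_G)\big),\qquad\sum_Gx_G=m-n.\tag{17}$$
We show that $\delta\le\gamma_m$ in each of four cases.

*Case 1: $n>m$.* Single-stage blocks satisfy $\psi(x_G)\ge x_G\log2$. Let $r\ge1$ be the number of other blocks.

If $r=1$, that block has $x_G\le m-n\le-1$. It too satisfies $\psi(x_G)\ge x_G\log2$, because $1+y\le2^y$ for $y\ge1$.

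If $r\ge2$, use
$$\min_{x<1}\big(\psi(x)-x\log2\big)=1-\log2+\log\log2>-0.06.$$
Lemma 2(c) gives $\sum_GL_{n_G}\ge L_n+(r-1)/3\ge L_n+0.06r$, which absorbs this loss.

In both situations, (17) and Lemma 2(b) give
$$\log(1/\delta)\ge L_n-(n-m)\log2\ge L_m.$$

*Case 2: $n=m$, or $2\le n<m$.* By (17) and Lemma 2(a,b),
$$\log(1/\delta)\ge L_n+m-n\ge L_m.$$

*Case 3: $n=1<m$.* If $m\ge3$, then (17) and $4e^2>27$ give
$$\log(1/\delta)\ge\log4+m-1\ge L_3+m-3\ge L_m.$$

Now let $m=2$. The unique two-stage block has no internal cut, so its mass $1+x$ exceeds one. Merge the stages before it into one block and the stages after it into another. These blocks may be empty, and their masses satisfy $x+\mu+\mu'=1$. By (13)–(15) and the AM–GM inequality,
$$\delta\le\tfrac14(1-x)(1-\mu/2)^2(1-\mu'/2)^2\le\tfrac14\big(\tfrac45\big)^5<0.082<\gamma_2.$$

*Case 4: $n=0$.* Every $t<T$ is a cut. If $m=1$, apply (15) to the single block $[T]$ to get $\delta\le1/4$.

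Let $m\ge2$. For each $j\in[m-1]$, make the stage $t$ with $A_{t-1}\le j<A_t$ a block of its own. These stages are distinct because $a_t<1$. The remaining stages form $m$ possibly empty blocks, each of mass at most one.

By (13)–(15), $\delta$ is at most a product of $3m-1$ nonnegative factors $1-x_i$ with $\sum_ix_i=m$. Append a factor equal to one. The AM–GM inequality, the bound $(2/3)^6<0.088<\gamma_2$ and Lemma 2(a) give
$$\delta\le(2/3)^{3m}\le\gamma_2^{m/2}\le\gamma_m.$$

Every case contradicts $\delta>\gamma_m$. ∎

### B.4 Proofs of Theorems 2 and 4

*Proof.* We first check that the set in Proposition 2 can be taken nonempty. Let $C'$ be defined like $C$, with $\kappa_1$ replaced by zero. Then
$$C([T])=C'([T])+\kappa_1,\qquad C(S)\le C'(S)+\kappa_1,\qquad C'(\{1\})\le C'(\emptyset).$$
Applying Proposition 2 to $C'$ therefore gives
$$\min_{1\le|S|\le m}C(S)-C([T])\le B\gamma_m.\tag{18}$$
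Together with Lemma 1, this proves Theorem 4(i). Taking the infimum over $\pi$ proves Theorem 2.

Inequality (18) holds for every law of $\tau$ on $[T]$. Apply the minimax theorem to the payoff (8), restricted to $t\in[T]$ and $1\le|S|\le m$. It yields one random set $S$ with $\mathbb E_SC(S)-C([T])\le B\gamma_m$ for all such laws. The game depends only on $(\kappa_{1:T},K,m)$. Averaging Lemma 1 over $S$ and taking the infimum over $\pi$ proves Theorem 4(ii). ∎

### B.5 Lower Bound

*Proof of Proposition 1.*

**Step 1. Choose the costs and exit probabilities.** Let $T=m+1$, $\theta=\pi/(T+2)$, $\lambda=2\cos\theta$ and $s_t=\sin t\theta$. Define
$$q_t=\lambda^{-t}\frac{s_{t+2}}{s_2}\quad(0\le t\le T),\qquad
\kappa_t=B\lambda^{t-T-1}\frac{s_{t-1}}{s_2}\quad(1\le t\le T+1).$$
By (4) and $s_T=s_2$, the $q_t$ decrease from $1$ to $0$ and the $\kappa_t$ increase from $0$ to $B$. Using (4) again,
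$$\begin{aligned}
\Delta_t&=q_{t-1}\kappa_{t+1}-q_{t-1}\kappa_t-q_t\kappa_{t+1}\\
&=\frac{B\lambda^{-T}}{s_2^2}\big(\lambda s_{t+1}s_t-s_{t+1}s_{t-1}-s_{t+2}s_t\big)
=B\lambda^{-T}\frac{s_1^2}{s_2^2}=B\gamma_m.
\end{aligned}$$
By (6), every proper subset $S\subset[T]$ has $C(S)\ge C([T])+B\gamma_m$.

**Step 2. Choose the distribution.** Let $X$ be constant and $Y$ uniform on $[K]$. Let $D\in[T]$ be independent of $Y$, with $\Pr(D>t)=q_t$. Set $Z_t=(Y,D)$ if $D\le t$, and let $Z_t$ be blank otherwise. Each feature determines the earlier ones, so (2) holds.

**Step 3. Compare the risks.** The full cascade can exit at $D$ without error, so its Bayes risk is at most $C([T])$.

Now take any cascade on a nonempty set $S$ with $|S|\le m$. Let $S'$ be the set of stages it visits on the all-blank history. It pays for each stage of $S'$ whenever the preceding features are blank. If the last feature of $S'$ is blank, it errs with probability $B$. Its risk is therefore at least $C(S')\ge C([T])+B\gamma_m$.

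Hence $\mathcal G_{\rm casc}(m)\ge B\gamma_m$, and Theorem 2 gives equality. ∎

### B.6 Proof of Theorem 3

*Proof.*

**Part 1: Upper bound.** For sets of one stage, Lemma 1 needs only (1). Combining it with (18) for $m=1$, and taking the infimum over $\pi$, gives
$$\mathcal G_{\rm casc}(m)\le\mathcal G_{\rm casc}(1)\le B/4.$$

**Part 2: Lower bound.** Let $T=m+1$, with costs $(0,\dots,0,B/2)$. Let $X$ be constant, let $Y$ be uniform, and let $Z_1,\dots,Z_m$ be independent fair bits, independent of $Y$. Set $Z_T=Y$ if the sum of the bits is odd, and let $Z_T$ be blank otherwise. Then (1) holds.

The full cascade can read all the bits and call the last stage exactly when their sum is odd. Its risk is
$$\frac12\cdot\frac B2+\frac12\cdot B=\frac{3B}4.$$

A set of at most $m$ stages omits the last stage or one of the bits. In the first case, its Bayes risk is $B$. In the second, the parity is independent of the bits that are observed. After any such history, exiting has conditional risk $B$, and calling the last stage has conditional risk at least $B/2+B/2=B$. The gap is therefore at least $B/4$. ∎
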